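\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}

\title{Sequential Monte Carlo versus Importance Sampling\\ for Reversible Markov Chains with Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare importance sampling (IS) and sequential Monte Carlo (SMC), at finite sample sizes, for a Markov chain conditioned to survive for $n$ steps. The chain is assumed to be reversible, to survive each step with a probability bounded from below, and to start from a law comparable with its reversible measure. No spectral gap, irreducibility or regularity of the obstacles is required. Suppose that IS with $N_0$ reflected trajectories estimates the survival probability $\Za_n$ with mean relative error $\varepsilon$. We prove that the $N$-particle samplers with soft and with hard obstacles then have mean relative error at most
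$$
4\varepsilon+C\left[\frac{N_0}{N}\left(1+\frac{\log(1/\Za_n)}{\log(2N_0)}\right)\right]^{1/2}.
$$
The ratio of logarithms is optimal for the soft sampler. Without reversibility, SMC can need exponentially more samples than IS. The bound follows from a stronger one, which involves the conditioned process only through short time windows and also yields exponential gains of SMC over IS. The main tool is an approximate monotonicity property of the powers of a symmetric positive kernel.
\end{abstract}

\section{Introduction}

Markov chains that are killed on meeting an obstacle arise in population dynamics, in rare event simulation and in the computation of ground states. One wishes to know the probability $\Za_n$ of surviving for $n$ steps, and the law $\QQ_n$ of a surviving trajectory. Direct simulation takes about $1/\Za_n$ trials, which is usually out of reach.

There are two standard remedies. Importance sampling reflects the chain at the obstacles, and corrects for the reflections with a product of weights. Sequential Monte Carlo uses the same weights, or the absorptions themselves, to remove some trajectories and duplicate others~\cite{delmoral}. The second method is widely expected to be the better one. However, it selects trajectories according to their past, and it may discard exactly those which matter at the final time. Examples in which resampling increases the limiting variance are given in~\cite{chopin}.

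Del Moral and Jasra~\cite{dmj} took up this comparison for the random walk on $\{1,\ldots,d\}$ with absorbing barriers. Using the explicit spectrum of that walk, they showed that the relative variance of IS grows exponentially in $n$, while the limiting variances of the particle samplers grow linearly. They noted that such explicit calculations are confined to simple models. Their particle estimates also concern the limit of infinitely many particles.

Most other results evaluate SMC under a stability hypothesis. Variance bounds at finite $N$ are proved under mixing or drift conditions in~\cite{cdg,wkj}, and growth rates of second moments are compared in~\cite{wl}. Time-uniform bounds are proved in~\cite{rousset} for reversible models whose ground state is bounded above and below, and in~\cite{dgj} under Lyapunov conditions. The complexity bounds of~\cite{mms,lcv} rest on mixing times or spectral gaps, and that of~\cite{bravyi} on a pointwise bound on the ground state. Golowich et al.~\cite{golowich} dispense with mixing. They control the sampling error through the tails of the likelihood ratios between the final and the intermediate targets, with a number of particles quadratic in $n$. The closest general comparison that we know comes from the central limit theorem of~\cite{cdgr}. It implies that the limiting variance of the Fleming--Viot estimate of a survival probability is at most twice that of direct simulation. We know of no result which deduces the accuracy of SMC from that of IS over a general class of models.

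The purpose of this article is to prove such a result for reversible chains, under condition (H) below. This condition asks for a lower bound on the one-step survival probability and for an initial law comparable with the reversible measure. Our conclusions are the following.
\begin{itemize}
\item If $N_0$ samples suffice for IS, then of the order of $N_0(1+\log(1/\Za_n)/\log(2N_0))$ particles suffice for both samplers of~\cite{dmj} (Theorem~\ref{th-comp}). So SMC loses at most a constant factor whenever the sample size of IS is at least a fixed power of that of direct simulation.
\item The sample size of IS is set by a likelihood ratio on whole trajectories~\cite{cd}. That of SMC is controlled by likelihood ratios on time windows about as long as the typical lifetime of the chain (Theorem~\ref{th-main}). These can be exponentially smaller (Proposition~\ref{prop-walk}).
\item The ratio of logarithms cannot be improved for the soft sampler. If reversibility is dropped, the loss can be exponential in $n$ (Theorem~\ref{th-sharp}).
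\end{itemize}
Errors are measured in $\LL_1$, as in~\cite{cd}. We do not claim an inequality between variances at finite $N$, and we have not optimized the constants.

The proofs use no information on the spectrum. They rest instead on Theorem~\ref{th-mono}, which says that the iterates of a symmetric positive kernel increase along even steps, up to an error bounded in $\LL_2$. Consequently, a state which is favoured at an intermediate horizon is, up to such an error, also favoured at the final one.

Section~\ref{sec-not} fixes notation and Section~\ref{sec-models} describes the models. Section~\ref{sec-algo} presents the algorithms and states the comparison results. The semigroup estimates are proved in Section~\ref{sec-fk} and the error bounds in Section~\ref{sec-var}. The appendix treats the examples.

\section{Notation}\label{sec-not}

The state space $S$ is an arbitrary measurable space with a probability measure $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and the norm of $\LL_2(\mu)$. For a measure $\nu$ we put $\nu(F)=\int F\,d\nu$ and $\nu(F;\Omega)=\nu(F1_\Omega)$. Kernels act on functions to their right and on measures to their left. The coordinates on the path space $S^{n+1}$ are $x_0,\ldots,x_n$, and $\Ga_p=\sigma(x_0,\ldots,x_p)$. Bold letters denote trajectories, and $z_+=\max(z,0)$.

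The horizon $n\geq1$ is fixed. The letter $C$ denotes a finite constant which may change from line to line and depends only on the number $\rho$ in condition (H).

\section{Description of the models}\label{sec-models}

\subsection{A reversible chain with absorption}

Let $Q$ be a sub-Markov kernel on $S$ and put $g=Q(1)$. The absorbed chain starts with a law $\eta_0$ on $S$. It moves on $S\cup\{\partial\}$ with the transitions
$$
K(x,\cdot)=Q(x,\cdot)+(1-g(x))\,\delta_\partial,\qquad K(\partial,\cdot)=\delta_\partial .
$$
The objects to be computed are
$$
\gamma_n(d\boldsymbol{x})=\eta_0(dx_0)\prod_{p<n}Q(x_p,dx_{p+1}),\qquad
\Za_n=\gamma_n(1),\qquad \QQ_n=\gamma_n/\Za_n .
$$
We work under the following condition, in which $\rho\geq 1$.
\begin{itemize}
\item[(H)] (a) The measure $\mu(dx)Q(x,dy)$ is symmetric.\\
(b) We have $g\geq 1/\rho$.\\
(c) We have $\eta_0\leq\rho\,\mu$ and $\mu Q^n(1)\leq\rho\,\Za_n$.
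\end{itemize}
Part (c) holds for every $n$ when $\mu/\rho\leq\eta_0\leq\rho\mu$. For example, take the simple random walk on a regular graph of degree $\rho$, killed outside any finite set $S$ without isolated points, and started uniformly in $S$. It satisfies (H). We set
$$
\Lambda_n=\log(1/\Za_n),\qquad \chi_n=\frac{\mu Q^{2n}(1)}{[\mu Q^n(1)]^2}=\frac{\Vert Q^n(1)\Vert^2}{[\mu Q^n(1)]^2}\geq1 .
$$

Reversibility enters mainly through the next theorem. Its right-hand side does not involve the norm of $T$.

\begin{theorem}\label{th-mono}
Let $T$ be a bounded self-adjoint operator on $\LL_2(\mu)$ which maps nonnegative functions to nonnegative functions. For every nonnegative $f\in\LL_2(\mu)$ and all integers $k,j\geq0$,
$$
\big\Vert\,(T^kf-T^{k+2j}f)_+\,\big\Vert\leq\Vert f\Vert .
$$
\end{theorem}

The proof is in Section~\ref{sec-mono}. The theorem was suggested by the inequality
\begin{equation}\label{saglam}
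\langle h,T^kf\rangle^{1/k}\leq\langle h,T^{k+2j}f\rangle^{1/(k+2j)},\qquad k\geq1,
\end{equation}
for nonnegative unit vectors $f,h$. It was conjectured by Blakley and Dixon and proved for matrices by Sa\u{g}lam~\cite{saglam}. Theorem~\ref{th-mono} gives (\ref{saglam}) back: apply it to $T/\tau$, pair with $h$, optimize over $\tau>0$, and remove the resulting constant by taking tensor powers.

\subsection{The reflected chain}

Write $Q(x,dy)=g(x)M(x,dy)$. The reflected chain $Y_p$ has the Markov transitions $M$ and the initial law $\eta_0$. If $\PP_n$ is the law of $(Y_0,\ldots,Y_n)$, then
$$
d\QQ_n=L_n\,d\PP_n\quad\mbox{with}\quad L_n=\Za_n^{-1}\prod_{p<n}g(x_p).
$$
By (H)(a), the measure $g\mu$ is reversible for $M$. Since $\mu\leq\rho\,g\mu$, it follows that for all $p$
\begin{equation}\label{marg}
\mu M^p\leq\rho\,\mu,\qquad \eta_0M^p\leq\rho^2\mu .
\end{equation}
Conversely, take any stationary reversible chain $(\eta_0,M)$ and any potential $g$ with values in $[1/\rho,1]$. This Feynman--Kac model satisfies (H) with $\mu\propto\eta_0/g$.

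The next definition measures how far $\QQ_n$ is from the reflected dynamics over short times.

\begin{definition}\label{def-cov}
The law $\QQ_n$ is \emph{$(B,\delta,\ell)$-covered} if there is an event $\Omega$ with $\QQ_n(\Omega)\geq1-\delta$ such that, whenever $0\leq s\leq t\leq n$ and $t-s<\ell$, the marginal of $1_\Omega\QQ_n$ on $(x_s,\ldots,x_t)$ is at most
$$
B\;\mu(dx_s)\,M(x_s,dx_{s+1})\cdots M(x_{t-1},dx_t).
$$
\end{definition}

For $\ell=1$ this says only that each one-time marginal of $1_\Omega\QQ_n$ is at most $B\mu$.

\section{Sampling algorithms}\label{sec-algo}

Each method $a$ below returns an unbiased estimate $\gamma_n^a$ of $\gamma_n$, and $\Za_n^a=\gamma^a_n(S^{n+1})$. For a sample size $N$ we put
$$
\varepsilon^a(N)=\EE\left|\frac{\Za_n^a}{\Za_n}-1\right|\ \leq\
\Ea^a(N)=\sup_{0\leq F\leq1}\EE\left|\frac{\gamma_n^a(F)}{\Za_n}-\QQ_n(F)\right| ,
$$
where $F$ ranges over measurable functions on $S^{n+1}$. The normalized estimate $\gamma^a_n(F)/\Za^a_n$, with $0/0=0$, has mean error at most $2\Ea^a(N)$.

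\subsection{Importance sampling with the reflected chain}

This method draws independent trajectories $\boldsymbol{Y}^1,\ldots,\boldsymbol{Y}^{N_0}$ from $\PP_n$ and returns
$$
\gamma_n^{\rm IS}=\frac1{N_0}\sum_{i\leq N_0}\Big(\prod_{p<n}g(Y_p^i)\Big)\,\delta_{\boldsymbol{Y}^i}.
$$

\subsection{Particle samplers with soft and hard obstacles}\label{sec-ps}

A particle sampler is specified by a potential $G$, a Markov kernel $P$ and a number $\kappa\in\{0,1\}$. We consider three choices of $(G,P,\kappa)$:
$$
\mbox{soft: }(g,M,1),\qquad\mbox{hard: }(1_S,K,1),\qquad\mbox{multinomial: }(g,M,0).
$$
The first two are the samplers of~\cite{dmj}.

The particles $\xi_0^1,\ldots,\xi_0^N$ are independent with law $\eta_0$. At time $p$, independently for each $i$, particle $i$ is kept with probability $\kappa\,G(\xi_p^i)$. Otherwise it is replaced by a copy of one of the $N$ particles, chosen with probability proportional to $G$. All particles then move independently according to $P$. Let $\boldsymbol{\xi}_p^i$ be the ancestral line of $\xi^i_p$, and set
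$$
A_p=\prod_{r<p}\Big(\frac1N\sum_{i\leq N}G(\xi_r^i)\Big),\qquad
\gamma_p^N=\frac{A_p}{N}\sum_{i\leq N}\delta_{\boldsymbol{\xi}_p^i}.
$$
If all the particles are absorbed, the later measures are zero. The estimate $\gamma_n^a$ is the restriction of $\gamma_n^N$ to $S^{n+1}$. Functions on $S^{p+1}$ are extended by zero to paths which visit $\partial$.

\begin{theorem}\label{th-main}
Assume {\rm (H)}. Let $\ell\in\{1,\ldots,n\}$ satisfy $(\ell-1)\Lambda_n\leq n$, and suppose that $\QQ_n$ is $(B,\delta,\ell)$-covered with $B\geq2$. Then the soft and the hard samplers satisfy, for every $N\geq2$,
$$
\Ea^a(N)\leq4\delta+C\sqrt{\frac{B_*}{N}},\qquad
B_*=\min\left\{B\Big(1+\frac{n}{\ell\log B}\Big),\ \frac n\ell\sqrt{\chi_nB}\right\}.
$$
The same bound holds for the multinomial sampler when $\ell=1$.
\end{theorem}

The proof is in Section~\ref{sec-main}. The longest admissible window is
\begin{equation}\label{ell}
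\ell_n=\min\{n,\,1+\lfloor n/\Lambda_n\rfloor\},\qquad\mbox{for which}\quad n/\ell_n\leq\max(1,\Lambda_n)
\end{equation}
(take $\ell_n=n$ if $\Lambda_n=0$). With this choice the number of time steps disappears from the bound.

At the other extreme, if $\mu$ is uniform on a finite set with $|S|\geq2$, then $\QQ_n$ is always $(|S|,0,1)$-covered. Under (H), of the order of $|S|(1+n/\log|S|)$ particles then suffice, whatever the obstacles.

\subsection{Comparison of the samplers}

\begin{theorem}\label{th-comp}
Assume {\rm (H)}. For all $N_0\geq1$ and $N\geq2$, the soft and the hard samplers satisfy
\begin{align}
\Ea^a(N)&\leq4\,\varepsilon^{\rm IS}(N_0)+C\left[\frac{N_0}{N}\Big(1+\frac{\Lambda_n}{\log(2N_0)}\Big)\right]^{1/2},\label{comp1}\\
\Ea^a(N)&\leq4\,\varepsilon^{\rm IS}(N_0)+C\left[\frac{(1+\Lambda_n)\sqrt{\chi_nN_0}}{N}\right]^{1/2}.\label{comp2}
\end{align}
Both bounds hold for the multinomial sampler with $n$ in place of $\Lambda_n$.
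\end{theorem}

The proof is in Section~\ref{sec-comp}. The right-hand sides involve only the error of IS on the single number $\Za_n$, while the left-hand sides cover all bounded path functionals. When $\chi_n$ is bounded, (\ref{comp2}) reduces the sample size to its square root, up to the factor $1+\Lambda_n$.

The next theorem shows that the ratio in (\ref{comp1}) has the right order, and that reversibility is needed.

\begin{theorem}\label{th-sharp}
{\rm (i)} Let $B\geq100$, $\Lambda\geq22\log B$ and $n\geq2(\Lambda+\log B)$. There is a two-state model which satisfies {\rm (H)} with $\rho=2$ and $\Lambda\leq\Lambda_n\leq\Lambda+\log B$, such that
$$
\Ea^{\rm IS}(N_0)\leq\sqrt{B/N_0}\ \mbox{ for all }N_0,\qquad
\varepsilon^{\rm soft}(N)\geq\frac12\ \mbox{ for all }N\leq\frac{B\,\Lambda}{2200\log B}.
$$
{\rm (ii)} Let $n\geq24$ be a multiple of $8$. There is a nonreversible model on $n$ states, with $g\geq1/2$ and with $\eta_0=\mu$ uniform and invariant for $M$, such that $\QQ_n=\PP_n$, and hence $\varepsilon^{\rm IS}(1)=0$. For this model each of the three particle samplers satisfies
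$$
\Ea^a(N)\geq\frac1{32}\quad\mbox{for all }N\leq2^{n/8-1}.
$$
\end{theorem}

The proof is in the appendix, where we also show that (H)(c) cannot be dropped.

\subsection{The random walk with absorbing barriers}

Consider the model of~\cite{dmj}. Here $S=\{1,\ldots,d\}$, $Q(x,x)=\theta/(2+\theta)$, and $Q(x,y)=1/(2+\theta)$ for neighbours $x,y\in S$. The top eigenvalue of $Q$ is
$$
E_0(d)=1-\frac{4}{2+\theta}\sin^2\frac{\pi}{2(d+1)}.
$$

\begin{prop}\label{prop-walk}
Let $d\geq2$, $\theta\geq0$, and let $\eta_0$ be uniform. With an absolute constant $C$, the soft and the hard samplers satisfy, for all $n\geq1$ and $N\geq2$,
$$
\Ea^a(N)\leq C\sqrt{\frac{1+n\log(1/E_0(d))}{N}} .
$$
On the other hand, $\varepsilon^{\rm IS}(N_0)\geq1$ whenever $N_0\leq\frac1{16}\big(E_0(d)/E_0(d+4)^2\big)^n$.
\end{prop}

Thus of the order of $1+n/d^2$ particles suffice, uniformly in $d$. Since $\log E_0(d+4)/\log E_0(d)\to1$ as $d\to\infty$, the exponential rate of the IS sample size approaches that of direct simulation. The proof is in the appendix.

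\section{Symmetric Feynman--Kac semigroups}\label{sec-fk}

\subsection{A decomposition of the iterates}\label{sec-mono}

\begin{proof}[Proof of Theorem~\ref{th-mono}]
We first show that for every nonnegative $r\in\LL_2(\mu)$ there is a function $\psi$ with
\begin{equation}\label{split}
0\leq\psi\leq r,\qquad T^2\psi\geq\psi,\qquad\Vert T(r-\psi)\Vert\leq\Vert r\Vert .
\end{equation}
The construction is in the spirit of the filling scheme of ergodic theory. Put $\psi_0=r$ and $\psi_{i+1}=\min(r,T^2\psi_i)$. Since $T^2$ preserves order, the $\psi_i$ decrease. Their limit $\psi$ in $\LL_2(\mu)$ satisfies $\psi=\min(r,T^2\psi)$, which gives the first two properties.

Let $\Theta(\phi)=\Vert T\phi\Vert^2-\Vert\phi\Vert^2$. At each point, $\psi_{i+1}$ maximizes $2\phi\,T^2\psi_i-\phi^2$ over $0\leq\phi\leq r$. Using first $\Vert T(\psi_{i+1}-\psi_i)\Vert^2\geq0$ and then this maximality, we get
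\begin{align*}
\Theta(\psi_{i+1})&\geq2\langle\psi_{i+1},T^2\psi_i\rangle-\Vert\psi_{i+1}\Vert^2-\Vert T\psi_i\Vert^2\\
&\geq2\langle\psi_{i},T^2\psi_i\rangle-\Vert\psi_{i}\Vert^2-\Vert T\psi_i\Vert^2=\Theta(\psi_i).
\end{align*}
Hence $\Theta(\psi)\geq\Theta(r)$. On the other hand,
$$
\Theta(r)=\Theta(\psi)+\Theta(r-\psi)+2\langle r-\psi,T^2\psi-\psi\rangle ,
$$
and the last term is nonnegative. So $\Theta(r-\psi)\leq0$, and $\Vert T(r-\psi)\Vert\leq\Vert r-\psi\Vert\leq\Vert r\Vert$. This proves (\ref{split}).

Next we construct by induction nonnegative functions $r_k,h_k$ with
$$
T^kf=r_k+h_k,\qquad\Vert r_k\Vert\leq\Vert f\Vert,\qquad T^2h_k\geq h_k .
$$
Start from $r_0=f$ and $h_0=0$. Given $r_k$, take $\psi$ from (\ref{split}) and put $r_{k+1}=T(r_k-\psi)$ and $h_{k+1}=T(h_k+\psi)$. The three properties are preserved.

Finally, $h_k\leq T^{2j}h_k\leq T^{k+2j}f$. Therefore $(T^kf-T^{k+2j}f)_+\leq r_k$.
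\end{proof}

\subsection{Some quantitative estimates}

Assume (H). We normalize the semigroup by its average decay rate up to time $n$:
$$
\lambda=\Za_n^{1/n}\in[1/\rho,1],\qquad f_k=\lambda^{-k}Q^k(1).
$$
Since $Q^{k+1}(1)=Q^k(g)$ and $1/\rho\leq g\leq1$, we have
\begin{equation}\label{step}
f_k/\rho\leq f_{k+1}\leq f_k/\lambda .
\end{equation}

\begin{lemma}\label{lem-f}
\begin{itemize}
\item[\rm(i)] For $0\leq k\leq k'$ and $\tau\geq1$, we have $\Vert(f_k-\rho\,\tau^{-(k'-k-1)_+}f_{k'})_+\Vert\leq\tau^k$.
\item[\rm(ii)] We have $\mu(f_k)\leq1+\rho^2$ for $k\leq n$, and $\Vert f_k\Vert^2\leq1+\rho^2$ for $k\leq n/2$.
\item[\rm(iii)] Let $\ell\geq1$ and $q=\lfloor n/(4\ell)\rfloor$. For $0\leq m<q$,
$$\Vert f_{2\ell(m+1)}-f_{2\ell m}\Vert\leq C/\min(m+1,q-m).$$
\item[\rm(iv)] Let $B\geq1$, and let $\nu\leq B\mu$ be a measure of mass at most one. For $0\leq t\leq n$,
$$\nu(f_{n-t})\leq C\min\big\{B^{1-(t-1)_+/(2n)},\ \sqrt{\chi_nB}\big\}.$$
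\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $k''\in\{k'-1,k'\}$ such that $k''-k$ is even. Then $k''-k\geq(k'-k-1)_+$. Theorem~\ref{th-mono} with $T=Q/(\lambda\tau)$ and $f=1$ gives $\Vert(f_k-\tau^{k-k''}f_{k''})_+\Vert\leq\tau^k$. By (\ref{step}), $f_{k''}\leq\rho f_{k'}$.

(ii) Condition (H)(c) gives $\mu(f_n)\leq\rho$. The first bound follows from (i) with $\tau=1$ and $k'=n$. The second follows from $\Vert f_k\Vert^2=\mu(f_{2k})$.

(iii) For $z\geq0$ we have
$$
z^m|z-1|\leq\frac1{m+1}+\frac{z^q}{q-m}.
$$
Indeed, $(m+1)z^m(1-z)\leq1-z^{m+1}$ for $z\leq1$, and $(q-m)z^m(z-1)\leq z^q-z^m$ for $z\geq1$. Apply the spectral theorem to the positive semidefinite operator $(Q/\lambda)^{2\ell}$ and the function $1$. The norm in (iii) is then at most $1/(m+1)+\Vert f_{2\ell q}\Vert/(q-m)$. As $2\ell q\leq n/2$, part (ii) applies.

(iv) By the Cauchy--Schwarz inequality, $\nu(r)\leq\sqrt B\,\Vert r\Vert$ for $r\geq0$. Part (i) with $k=n-t$, $k'=n$ and $\tau=B^{1/(2n)}$ therefore gives
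$$
\nu(f_{n-t})\leq\sqrt B\,\tau^{n-t}+\rho\,\tau^{-(t-1)_+}B\,\mu(f_n)\leq(1+\rho^2)\,B\,\tau^{-(t-1)_+}.
$$
With $\tau=1$ it gives $\Vert f_{n-t}\Vert\leq1+\rho\Vert f_n\Vert\leq1+\rho^2\sqrt{\chi_n}$, which yields the other bound.
\end{proof}

\section{Variance analysis}\label{sec-var}

\subsection{Variances along an ancestral line}

We bound the variance of a particle estimate by the integral of a function of one trajectory, and later discard the trajectories on which this function is large. The two-particle computation adapts that of~\cite{cdg} to selection by acceptance and rejection. Reading it along a distinguished line is the viewpoint of conditional SMC~\cite{alv} and of size-biased branching processes~\cite{lpp}.

\begin{lemma}\label{lem-two}
Assume {\rm (H)(b)} and $N\geq2$, and consider any of the three samplers. There are $\Ga_p$-measurable functions $\alpha_p,\beta_p$ on $S^{n+1}$, for $0\leq p\leq n$, with values in $[0,1]$ and with the following properties. For $0\leq F\leq1$,
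\begin{equation}\label{var}
{\rm Var}\big(\gamma_n^a(F)\big)\leq\frac2N\sum_{p\leq n}\gamma_n\big(F\,\beta_p\,Q^{n-p}(1)(x_p)\big).
\end{equation}
Moreover, $\QQ_n$-almost surely, for all $m\leq n$ and $s\leq t\leq n$,
\begin{equation}\label{rec}
\alpha_m\leq2\rho\Big(\Za_m+\frac2N\sum_{p<m}\beta_p\,Q^{m-p}(1)(x_p)\Big),\qquad
\sum_{s\leq p\leq t}\beta_p\leq\alpha_s .
\end{equation}
For the multinomial sampler, the last inequality is asserted only for $s=t$.
\end{lemma}

\begin{proof}
Let $\Fa_p$ be the history of the particle system up to time $p$. Let $\La$ be the path-space operator
$$
\La F(x_0,\ldots,x_p)=G(x_p)\int P(x_p,dy)\,F(x_0,\ldots,x_p,y),
$$
and put $\widetilde\gamma_p=\eta_0\La^p$. For all three samplers, the restriction of $\widetilde\gamma_p$ to $S^{p+1}$ is $\gamma_p$.

The variable $A_{p+1}\leq A_p$ is $\Fa_p$-measurable. Given $\Fa_p$, and when $A_{p+1}>0$, the lines $\boldsymbol{\xi}^i_{p+1}$ are independent. Their laws $\Ka^i$ satisfy
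\begin{equation}\label{Ki}
\frac{A_{p+1}}N\sum_i\Ka^i=\gamma_p^N\La,\qquad \Ka^i\geq\kappa\,\La(\boldsymbol{\xi}_p^i,\cdot).
\end{equation}
When $A_{p+1}=0$, both $\gamma_{p+1}^N$ and $\gamma_p^N\La$ vanish. Thus $\EE(\gamma_{p+1}^N\mid\Fa_p)=\gamma_p^N\La$ and $\EE\gamma_p^N=\widetilde\gamma_p$.

Put $D_p=A_p-\kappa A_{p+1}$ for $p<n$, and $D_n=A_n$. These variables lie in $[0,1]$. Define $\alpha_p$ and $\beta_p$ as the densities, with respect to $\widetilde\gamma_p$, of the measures $\EE(A_p\gamma_p^N)$ and $\EE(D_p\gamma_p^N)$. Conditioning on $\Fa_p$ shows that for $m\geq p$
\begin{equation}\label{dens}
\EE\big(A_p\gamma_m^N(F)\big)=\widetilde\gamma_m(\alpha_pF),\qquad
\EE\big(D_p\gamma_m^N(F)\big)=\widetilde\gamma_m(\beta_pF).
\end{equation}
If $\kappa=1$ or $s=t$, then $\sum_{s\leq p\leq t}D_p\leq A_s$. With (\ref{dens}) for $m=n$, this gives the second inequality in (\ref{rec}).

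For bounded $F,F'\geq0$, consider the sum over distinct particles
$$
O_p(F,F')=\frac{A_p^2}{N^2}\sum_{i\neq j}F(\boldsymbol{\xi}^i_p)F'(\boldsymbol{\xi}^j_p)
=\gamma_p^N(F)\gamma_p^N(F')-\frac{A_p}{N}\gamma_p^N(FF').
$$
Conditional independence and (\ref{Ki}) give
\begin{align*}
\EE\big(O_{p+1}(F,F')\mid\Fa_p\big)
&=\gamma_p^N(\La F)\,\gamma_p^N(\La F')-\frac{A_{p+1}^2}{N^2}\sum_i\Ka^i(F)\,\Ka^i(F')\\
&\leq O_p(\La F,\La F')+\frac{A_p^2-\kappa^2A_{p+1}^2}{N^2}\sum_i(\La F\cdot\La F')(\boldsymbol{\xi}_p^i)\\
&\leq O_p(\La F,\La F')+\frac2N\,D_p\,\gamma_p^N(\La F\cdot\La F').
\end{align*}
Also $\EE\,O_0(F,F')\leq\eta_0(F)\eta_0(F')$. By iteration,
\begin{equation}\label{pair}
\EE\,O_m(F,F')\leq\widetilde\gamma_m(F)\,\widetilde\gamma_m(F')+\frac2N\sum_{p<m}\widetilde\gamma_m\big(F\,\beta_p\,\La^{m-p}F'\big),
\end{equation}
where $\La^{m-p}F'$ is evaluated at $(x_0,\ldots,x_p)$.

Take $m=n$ and $F'=F$, with $0\leq F\leq1$ supported by $S^{n+1}$. Then $\La^{n-p}F\leq Q^{n-p}(1)(x_p)$. The diagonal term $A_n\gamma_n^N(F^2)/N$ has mean at most $\gamma_n(\beta_nF)/N$. This proves (\ref{var}).

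Now take $F'=1$ on all paths, including the absorbed ones. Then $O_m(F,F')=(1-1/N)A_m\gamma_m^N(F)$. As $F$ is arbitrary, (\ref{pair}) gives
$$
\alpha_m\leq2\Big(\widetilde\gamma_m(1)+\frac2N\sum_{p<m}\beta_p\,\La^{m-p}(1)\Big)
$$
almost everywhere for $\widetilde\gamma_m$, and hence $\QQ_n$-almost surely. For the soft and multinomial samplers, $\La^k(1)=Q^k(1)$. For the hard sampler, $\La^k(1)=Q^{k-1}(1)\leq\rho\,Q^k(1)$ on $S$ when $k\geq1$. In all cases $\widetilde\gamma_m(1)\leq\rho\Za_m$, and (\ref{rec}) follows.
\end{proof}

\subsection{Estimates on time windows}\label{sec-main}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $\Omega$ be the event of Definition~\ref{def-cov}. The hypothesis on $\ell$ means that $\lambda^{-(\ell-1)}\leq e$.

\medskip\noindent{\bf Step 1: a recursion over windows.}
Split $\{0,\ldots,n\}$ into the windows $I_j=\{s_j,\ldots,t_j\}$, where
$$
s_j=j\ell,\qquad t_j=\min(s_j+\ell-1,n),\qquad 0\leq j<J:=\lfloor n/\ell\rfloor+1\leq2n/\ell .
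$$
Call $j$ \emph{early} if $s_j\leq n/2$, and \emph{late} otherwise. Define
$$
y_j=\lambda^{-s_j}\alpha_{s_j},\qquad H_j=\max_{p\in I_j}f_{n-p}(x_p),\qquad H_{jk}=\max_{p\in I_j}f_{s_k-p}(x_p)\quad(j<k).
$$
By (\ref{rec}), $\sum_{p\in I_j}\lambda^{-p}\beta_p\leq e\,y_j$. By Lemma~\ref{lem-f}(ii) and (H)(c), $\lambda^{-m}\Za_m=\eta_0(f_m)\leq C$ for $m\leq n$. So Lemma~\ref{lem-two} gives, for a constant $C_0=C_0(\rho)$ and all $0\leq F\leq1$,
\begin{gather}
y_k\leq C_0\Big(1+\frac1N\sum_{j<k}y_jH_{jk}\Big)\qquad\QQ_n\mbox{-a.s.},\label{yrec}\\
{\rm Var}\big(\gamma_n^a(F)/\Za_n\big)\leq\QQ_n(Fv),\qquad v:=\frac{2e}N\sum_jy_jH_j .\label{v}
\end{gather}

For a function $\psi\geq0$ on $S$, put $\psi^{[j]}=\max_{p\in I_j}M^{t_j-p}(\psi)(x_p)$. This is the maximum of a martingale for the chain which starts from $\mu$ at time $s_j$ and moves with $M$. Definition~\ref{def-cov}, Doob's inequality and (\ref{marg}) yield
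\begin{equation}\label{doob}
\QQ_n\big((\psi^{[j]})^2;\Omega\big)\leq4\rho B\,\Vert\psi\Vert^2 .
\end{equation}
We shall use repeatedly that $(Q/\lambda)^{t_j-p}\leq e\,M^{t_j-p}$ for $p\in I_j$.

\medskip\noindent{\bf Step 2: intermediate horizons are dominated by the final one.}
For $j<k$ let $r_{jk}=(f_{s_k-t_j}-\rho f_{n-t_j})_+$. Lemma~\ref{lem-f}(i) with $\tau=1$ gives $\Vert r_{jk}\Vert\leq1$. Apply $(Q/\lambda)^{t_j-p}$ to the inequality $f_{s_k-t_j}\leq r_{jk}+\rho f_{n-t_j}$, and take the maximum over $p\in I_j$. This gives $H_{jk}\leq e\,r_{jk}^{[j]}+\rho H_j$, which we write as
\begin{equation}\label{Hjk}
H_{jk}\leq R_{jk}+\rho H_j1_{\{j\ {\rm early}\}},\qquad R_{jk}:=e\,r_{jk}^{[j]}+\rho H_j1_{\{j\ {\rm late}\}} .
\end{equation}
For late $j$ we have $H_j\leq e\,f_{n-t_j}^{[j]}$, and $\Vert f_{n-t_j}\Vert\leq C$ by Lemma~\ref{lem-f}(ii). Hence (\ref{doob}) and the Cauchy--Schwarz inequality show that
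\begin{equation}\label{W}
W:=\Big(\sum_{j<k}R_{jk}^2+J\sum_{j\ {\rm late}}H_j^2\Big)^{1/2}\quad\mbox{satisfies}\quad\QQ_n(W;\Omega)\leq CJ\sqrt B .
\end{equation}
The first sum here runs over all pairs $j<k$.

\medskip\noindent{\bf Step 3: early horizons.}
We claim that
\begin{equation}\label{V}
V:=\max_{k\ {\rm early}}\ \sum_{j<k}H_{jk}\quad\mbox{satisfies}\quad\QQ_n(V;\Omega)\leq CJ\sqrt B .
\end{equation}
Let $q=\lfloor n/(4\ell)\rfloor$ and $\phi_i=f_{2\ell i}$. For early $k$ and $j<k$, put $i=\lfloor(k-j-1)/2\rfloor$. Since $s_k-t_j=(k-j-1)\ell+1$, we have $0\leq s_k-t_j-2\ell i\leq\ell+1$ and $i\leq q$. So (\ref{step}) gives $H_{jk}\leq C\phi_i^{[j]}$.

Let $i_0=\lfloor q/2\rfloor$. For $0\leq m<q$, put $\Delta_m=|\phi_{m+1}-\phi_m|$ and $n_m=\min(m+1,q-m)$. Then
$$
\phi_i\leq\phi_{i_0}+\sum_{m\,:\ i\leq m<i_0\ {\rm or}\ i_0\leq m<i}\Delta_m .
$$
A given $m$ occurs in this sum for $n_m$ values of $i\in\{0,\ldots,q\}$. For fixed $k$ it therefore occurs for at most $2n_m$ values of $j$. By the Cauchy--Schwarz inequality,
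$$
V\leq C\sum_{j<J}\phi_{i_0}^{[j]}+C\sum_{m<q}\sqrt{2n_m}\,\Big(\sum_{j<J}(\Delta_m^{[j]})^2\Big)^{1/2}.
$$
Now use (\ref{doob}) and parts (ii) and (iii) of Lemma~\ref{lem-f}. We obtain
$$
\QQ_n(V;\Omega)\leq CJ\sqrt B+C\sqrt{JB}\sum_{m<q}n_m^{-1/2}\leq CJ\sqrt B ,
$$
because $q\leq J$. This is (\ref{V}).

\medskip\noindent{\bf Step 4: the final horizon.}
Let
$$
\Omega'=\Big\{\min_{p\leq n}\QQ_n(\Omega\mid\Ga_p)\geq1/2\Big\}.
$$
Then $\Omega'\subset\Omega$ almost surely, and $\QQ_n(\Omega')\geq1-2\delta$ by Doob's maximal inequality. We claim that
\begin{equation}\label{U}
U:=\sum_{j<J}H_j\quad\mbox{satisfies}\quad\QQ_n(U;\Omega')\leq CB_* .
\end{equation}
Under $\QQ_n$, the coordinates form a Markov chain with transitions
$$
Q(x,dy)\,Q^{n-p-1}(1)(y)/Q^{n-p}(1)(x).
$$
As $g\leq1$, the process $1/Q^{n-p}(1)(x_p)$ is a supermartingale.

Fix $j$ and $z>0$, and write $\zeta_j=f_{n-t_j}(x_{t_j})$. Let $\sigma$ be the first $p\in I_j$ with $f_{n-p}(x_p)>z$, or $\infty$ if there is none. On $\{\sigma\leq t_j\}$, optional stopping gives $\QQ_n(1/\zeta_j\mid\Ga_\sigma)\leq e/z$. By Markov's inequality,
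$$
\QQ_n\big(\zeta_j\leq z/(4e)\mid\Ga_\sigma\big)\leq1/4 .
$$
The event $\{\sigma\leq t_j,\ \QQ_n(\Omega\mid\Ga_\sigma)\geq1/2\}$ belongs to $\Ga_\sigma$ and contains $\Omega'\cap\{H_j>z\}$. On it, $\Omega\cap\{\zeta_j>z/(4e)\}$ has conditional probability at least $1/4$. Therefore
$$
\QQ_n\big(\Omega'\cap\{H_j>z\}\big)\leq4\,\QQ_n\big(\Omega\cap\{4e\zeta_j>z\}\big).
$$
Integrating over $z$ gives $\QQ_n(H_j;\Omega')\leq16e\,\QQ_n(\zeta_j;\Omega)$.

The marginal of $1_\Omega\QQ_n$ at time $t_j$ is at most $B\mu$, so Lemma~\ref{lem-f}(iv) applies. Its second bound gives $\QQ_n(U;\Omega')\leq CJ\sqrt{\chi_nB}$. Since $(t_j-1)_+\geq(j-1)_+\ell$, its first bound gives
$$
\QQ_n(U;\Omega')\leq CB\sum_{j\geq0}B^{-(j-1)_+\ell/(2n)}\leq CB\Big(2+\frac{2n}{\ell\log B}\Big).
$$
This proves (\ref{U}).

\medskip\noindent{\bf Step 5: solving the recursion.}
Consider a trajectory on which (\ref{yrec}) holds and $U+V+W\leq N/(2C_0)$. By induction and the definition of $V$, we have $y_k\leq2C_0$ for all early $k$. Inserting this and (\ref{Hjk}) in (\ref{yrec}), we get for every $k$
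$$
y_k\leq C_0(1+\rho)+\frac{C_0}N\sum_{j<k}y_jR_{jk}.
$$
The matrix $(R_{jk})$ has Hilbert--Schmidt norm at most $W$. So the Euclidean norm $|y|$, which is finite, satisfies $|y|\leq C_0(1+\rho)\sqrt J+|y|/2$. Hence $|y|\leq C\sqrt J$. Separating early and late indices,
$$
\sum_jy_jH_j\leq2C_0U+|y|\,W/\sqrt J\leq C(U+W).
$$
Thus $\min(v,1)\leq C(U+V+W)/N$ on these trajectories. The same inequality is trivial when $U+V+W>N/(2C_0)$.

Since $\log B\leq\sqrt B$ and $\chi_n\geq1$, we have $J\sqrt B\leq2B_*$. From (\ref{W}), (\ref{V}) and (\ref{U}),
$$
b:=\QQ_n\big(\min(v,1);\Omega'\big)\leq CB_*/N .
$$

Finally let $0\leq F\leq1$ and $\Omega''=\Omega'\cap\{v\leq1\}$, so that $\QQ_n(\Omega'')\geq1-2\delta-b$. By (\ref{v}), the mean error for $F1_{\Omega''}$ is at most $\sqrt b$. By positivity and unbiasedness, the mean error for $F(1-1_{\Omega''})$ is at most $2(2\delta+b)$. As $b\leq1$, we conclude that $\Ea^a(N)\leq4\delta+3\sqrt b$.
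\end{proof}

\subsection{From importance sampling to particle samplers}\label{sec-comp}

\begin{proof}[Proof of Theorem~\ref{th-comp}]
As in~\cite{cd}, the accuracy of IS forces a tail bound on $L_n$ under $\QQ_n$. The variable $\Za_n^{\rm IS}/\Za_n=\sum_iL_n(\boldsymbol{Y}^i)/N_0$ has mean one. The function $z\mapsto(z-1)_+$ is superadditive on $[0,\infty)$, and it is at least $z/2$ for $z\geq2$. Hence
$$
\varepsilon^{\rm IS}(N_0)=2\,\EE\Big(\frac{\Za_n^{\rm IS}}{\Za_n}-1\Big)_+\geq2N_0\,\PP_n\Big(\Big(\frac{L_n}{N_0}-1\Big)_+\Big)\geq\QQ_n(L_n>2N_0).
$$
For $\Omega=\{L_n\leq2N_0\}$ we have $1_\Omega\QQ_n\leq2N_0\PP_n$. By (\ref{marg}), $\QQ_n$ is then $(2\rho^2N_0,\varepsilon^{\rm IS}(N_0),\ell)$-covered for every $\ell$. Apply Theorem~\ref{th-main} with $\ell=\ell_n$ from (\ref{ell}), or with $\ell=1$ for the multinomial sampler.
\end{proof}

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th-sharp}(i)}

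Take $S=\{0,1\}$, $M$ the identity, and $\eta_0=\mu$ with $\mu(\{1\})=1/B$. Put $c=\Lambda/n$ and $s=(\log B)/n$, so that $c+s\leq1/2$. Let
$$
g_1=g(1)=e^{-c},\qquad g_0=g(0)=e^{-c-s}.
$$
Condition (H) holds with $\rho=2$, and $\Za_n=e^{-\Lambda}(2-1/B)/B$. It follows that $\Lambda\leq\Lambda_n\leq\Lambda+\log B$, that $L_n\leq B$, and that $\QQ_n(x_n=0)\leq1/2$. The bound on $\Ea^{\rm IS}$ follows from $\PP_n(L_n^2)\leq B$.

Let $k_p$ be the number of particles of the soft sampler in state $1$ at time $p$. We use the exponential function behind Kimura's fixation formula in population genetics. Given $k_p=k$, put $\Gamma=g_1k+g_0(N-k)$. The particles change state independently, from $1$ to $0$ and from $0$ to $1$ with respective probabilities
$$
q_1=(1-g_1)g_0(N-k)/\Gamma,\qquad q_0=(1-g_0)g_1k/\Gamma .
$$
Both are at most $1/2$. The mean numbers of changes, $m_1=kq_1$ and $m_0=(N-k)q_0$, satisfy
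$$
m_0-m_1=m_0\,\frac{e^{c+s}-e^c}{e^{c+s}-1}\leq\frac{2s}c\,m_0 .
$$
For $0\leq q\leq1/2$ and $|z|\leq1$, the function $\log(1+q(e^z-1))$ has second derivative at least $q/(2e)$. It is therefore at least $qz+qz^2/11$. With $\omega=22s/c\leq1$ we obtain
$$
\log\EE\big(e^{-\omega(k_{p+1}-k_p)}\mid\Fa_p\big)\geq-\omega(m_0-m_1)+\omega^2m_0/11\geq0 .
$$
So $1-e^{-\omega k_p}$ is a supermartingale, with initial mean at most $\omega N/B$. By concavity,
$$
\EE(k_n/N)\leq\frac{\EE(1-e^{-\omega k_n})}{1-e^{-\omega N}}\leq\frac{\omega N/B}{1-e^{-\omega N}}\leq\frac{1+\omega N}B\leq\frac1{50}
$$
for $N$ in the stated range. Thus $k_n/N\geq1/4$ with probability at most $2/25$.

On the complementary event, $\Za_n^{\rm soft}\leq\frac43\gamma_n^{\rm soft}(x_n=0)$. By unbiasedness,
$$
\EE\min(\Za_n^{\rm soft}/\Za_n,1)\leq\frac23+\frac2{25}<\frac34 .
$$
Hence $\varepsilon^{\rm soft}(N)=2-2\,\EE\min(\Za_n^{\rm soft}/\Za_n,1)\geq1/2$. \qed

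\subsection*{Proof of Theorem~\ref{th-sharp}(ii)}

Write $n=8k$. On $S=\ZZ/n\ZZ$, let $M$ be the rotation $x\mapsto x+1$. Let $g=1/2$ on $\{0,\ldots,4k-1\}$ and $g=1$ elsewhere. Every trajectory has total weight $2^{-4k}$, so $\Za_n=2^{-4k}$ and $\QQ_n=\PP_n$.

Let $F$ and $F'$ be the indicators of $x_0\in[-k,k)$ and of $x_0\in[3k,5k)$. Both have $\QQ_n$-mean $1/4$. Put $t=4k$. A trajectory with $F=1$ collects weight at most $2^{-3k}$ in its first $t$ steps. One with $F'=1$ collects weight at most $2^{-3k}$ in its last $t$ steps. Define
$$
X=\EE\big(\gamma_n^a(F)\mid\Fa_t\big)/\Za_n=\gamma_t^N\big(F\,Q^{n-t}(1)(x_t)\big)/\Za_n ,
$$
and define $X'$ in the same way from $F'$.

If $A_t\leq2^{-2k}$, then $X'\leq2^{-2k}2^{-3k}2^{4k}=2^{-k}$. If $A_t>2^{-2k}$ and $X>0$, then $\gamma_t^N(F)>2^{-2k}/N$. Since $\EE\gamma_t^N(F)\leq2^{-3k}$, the latter event has probability at most $N2^{-k}\leq1/2$.

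So, with probability at least $1/2$, one of $X,X'$ is at most $2^{-k}\leq1/8$. By Jensen's inequality,
$$
2\,\Ea^a(N)\geq\EE|X-1/4|+\EE|X'-1/4|\geq1/16 .
$$
This is the required bound. \qed

\medskip
The same example shows that (H)(c) is needed. Replace the cycle by $\{0,\ldots,2n\}$, extend $g$ periodically, and take $\eta_0$ uniform on $\{0,\ldots,n-1\}$. Let $M$ step up with probability $1-\epsilon$ and down with probability $\epsilon$, staying put instead of leaving the set. This chain is reversible, so (H)(a) and (H)(b) hold. Define $F,F'$ from $x_0$ modulo $n$. For fixed $n$ and $N$, the mean errors for $F$ and $F'$ are continuous at $\epsilon=0$. As $\epsilon\to0$ we therefore have $\varepsilon^{\rm IS}(1)\to0$, while $\liminf\Ea^a(N)\geq1/32$ for all $N\leq2^{n/8-1}$.

\subsection*{Proof of Proposition~\ref{prop-walk}}

Condition (H) holds with $\mu=\eta_0$ and $\rho=2$. Let $h\geq0$ satisfy $Q(h)\leq h$, and extend it by zero at $0$ and $d+1$. Then $h$ is concave, so $\max h\leq2\mu(h)$. This applies to $f_k$, and Lemma~\ref{lem-f}(ii) gives $f_k\leq10$ for $k\leq n$. It also applies to the top eigenfunction $\varphi_0$, which gives
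$$
\Za_n\geq\mu Q^n(\varphi_0)/\max\varphi_0\geq E_0(d)^n/2 .
$$
By symmetry, the marginal of $\QQ_n$ on $(x_s,\ldots,x_t)$ has density
$$
f_s(x_s)\,\lambda^{-(t-s)}\Big(\prod_{s\leq p<t}g(x_p)\Big)f_{n-t}(x_t)
$$
with respect to $\mu(dx_s)M(x_s,dx_{s+1})\cdots M(x_{t-1},dx_t)$. So $\QQ_n$ is $(100e,0,\ell_n)$-covered. Theorem~\ref{th-main} and (\ref{ell}) give the first claim.

For the second claim, put $E'=E_0(d+4)$ and $h(x)=\sin(\pi(x+2)/(d+5))$. We have $Q(h)(x)=E'h(x)$ for $1<x<d$. At $x=1$, since $h(0)\geq\frac23h(1)$ and $1-g(1)=1/(2+\theta)$,
$$
E'h(1)-Q(h)(1)=\frac{h(0)}{2+\theta}\geq\frac23(1-g(1))\,h(1)\geq E'\big(1-\sqrt{g(1)}\big)h(1).
$$
The case $x=d$ is symmetric. Thus the kernel $\sqrt g\,M=Q/\sqrt g$ maps $h$ to at most $E'h$, and its spectral radius is at most $E'$. This kernel is self-adjoint in $\LL_2(\sqrt g\,\mu)$, and $g\geq1/2$. Hence $\mu(\sqrt g\,M)^n(1)\leq\sqrt2\,E'^{\,n}$, and
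$$
\EE\sqrt{\Za_n^{\rm IS}/\Za_n}\leq\sqrt{N_0}\;\PP_n\big(\sqrt{L_n}\big)\leq2\sqrt{N_0}\,\big(E'^{\,2}/E_0(d)\big)^{n/2}\leq\frac12
$$
for $N_0$ in the stated range. Since $\min(z,1)\leq\sqrt z$, we get $\varepsilon^{\rm IS}(N_0)=2-2\,\EE\min(\Za_n^{\rm IS}/\Za_n,1)\geq1$. \qed

\end{document}
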